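\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\bO}{\mathcal{O}}

\begin{document}

\title{Tight Conditional Bounds for Greedy Admission Control in Mobile-Edge Clouds with Arriving and Departing Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mobile-edge cloud mechanism of Chen, Li, Lu, Zhou and Fu admits $N$ users greedily, subject to a subchannel budget at each base-station and a computation budget shared by all of them. We ask how fast its outcome can be kept up to date when users arrive and depart. The answer depends on the number $d$ of virtual machine types that sell out. For every fixed $d\ge1$, we give a deterministic algorithm that maintains the admission decisions, the social welfare and the prices in time $\tO(N^{d/(d+1)})$ per operation. We prove that this exponent is optimal under the Strong Exponential Time Hypothesis (SETH), already for maintaining the welfare with $d+1$ types in total. If there are only $d$ types, the exponent is optimal for combinatorial algorithms under the combinatorial clique hypothesis. With polylogarithmically many types, SETH rules out any polynomial improvement over recomputation from scratch, even if each base-station has a single subchannel.
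\end{abstract}

\section{Introduction}

In a mobile-edge cloud, several base-stations share a nearby pool of virtual machines (VMs). A user that offloads a task needs both subchannels at its own base-station and a VM from the common pool. When demand exceeds supply, the operator has to decide whom to serve.

Chen \emph{et al.} \cite{chen} rank the users by valuation per unit of resource occupancy, admit every user that still fits, and charge critical values. Their admission algorithm takes $\bO(N\log N)$ time for $N$ users. They assume a fixed user population and leave a changing one for future work.

The direct way to follow a changing population is to run the algorithm again after each arrival or departure. One may hope to save most of this work, since only one user has changed and the base-stations interact through a single constraint. In this paper we study how much can be saved. We say that a VM type \emph{sells out} if the computation capacity left at the end is too small for one more VM of that type. The main results are as follows.

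$\bullet$ \emph{We prove polynomial lower bounds on the update time.} Assume SETH and fix $d\ge1$. With $d+1$ types, of which at most $d$ sell out, the welfare cannot be maintained in time $N^{d/(d+1)-\varepsilon}$ per operation for any $\varepsilon>0$. This holds for randomized algorithms with amortization and arbitrary polynomial preprocessing. If all $d+1$ types may sell out, the bound holds for the admission decision of one fixed user. These instances have polynomially many subchannels. With one subchannel per base-station and polylogarithmically many types, the bound is $N^{1-\varepsilon}$.

$\bullet$ \emph{We give a matching algorithm.} If at most $d$ types sell out, then decisions, welfare and prices can be maintained in time $\tO(N^{d/(d+1)})$, however many other types there are.

$\bullet$ \emph{We treat the case in which all $S$ types may sell out.} For fixed $S$, the results above place the optimal exponent between $1-1/S$ and $1-1/(S+1)$ under SETH. We show that the larger value is correct for combinatorial algorithms under the combinatorial clique hypothesis, and for all algorithms when $S=1$ under the online matrix-vector hypothesis. For unrestricted algorithms and $S\ge2$, we do not close this gap.

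Section \ref{model} gives the model. Section \ref{lower} proves the lower bounds. Sections \ref{upper} and \ref{pricing} present the algorithms for admission and pricing. Section \ref{example} contains a worked example, Section \ref{related} discusses related work, and Section \ref{conclusion} concludes.

\section{System Model}\label{model}

\subsection{Admission Rule}

Different clouds do not interact in the model of \cite{chen}, so we consider one cloud with computation capacity $B$. It serves $K$ base-stations. Base-station $k$ has $M_k$ subchannels, and $A_{\max}=\max_kM_k$. There are $S$ VM types, of sizes $F_1>\dots>F_S$. User $i$ belongs to base-station $k(i)$, demands $q_i$ subchannels and one VM of type $s_i$, and has valuation $v_i$. All these numbers are positive integers. The occupancy and the ranking metric of user $i$ are
\[
\Phi_i=\frac{q_i}{M_{k(i)}}+\frac{F_{s_i}}{B},\qquad \gamma_i=\frac{v_i}{\Phi_i}.
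\]

The \emph{greedy rule} scans the users in decreasing order of $\gamma_i$, with ties broken by identifier. It admits user $i$ if base-station $k(i)$ has at least $q_i$ free subchannels and the cloud has at least $F_{s_i}$ free capacity.\footnote{We follow the text and the capacity constraints of \cite{chen}. The pseudocode printed there sums computation demands over one base-station only, which can overload a shared cloud.} The \emph{welfare} $W$ is the total valuation of the admitted users. The \emph{critical user} of an admitted user $i$ is the first rejected user $j$ that would be admitted if $i$ were absent. The price of $i$ is $\gamma_j\Phi_i$, or zero if there is no such $j$.

Type $s$ \emph{sells out} if the free cloud capacity at the end of the scan is less than $F_s$. The types that sell out are always the largest ones.

\subsection{Problem Formulation}

\begin{defn}
(Dynamic Admission Control) The capacities and types are fixed, and at most $N\ge\max\{K,S\}$ users are present at any time. An update adds or removes one user. A query asks for the welfare, the status (admitted or rejected) of a user, or the price of a user, under the greedy rule applied to the current users.
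\end{defn}

We use the word RAM. The notation $\tO$ hides factors polynomial in $\log N$ and in the bit length of the numbers, and these factors may depend on the constant $d$. An algorithm \emph{runs in time $T$} if it processes an initial instance and any $m$ operations in polynomial preprocessing time plus $m\cdot\tO(T)$.

Our lower bounds allow each answer to be wrong with probability $1/3$ on any fixed sequence of operations. Taking the majority of $\bO(\log N)$ copies makes polynomially many answers correct with high probability, so we ignore errors below.

\subsection{Complexity Hypotheses}

Write $[n]=\{1,\dots,n\}$, and let $\circ$ denote the coordinatewise product. In the $h$-Orthogonal Vectors problem ($h$-OV), we are given $h$ lists of $n$ vectors in $\{0,1\}^D$. We must decide whether one vector can be chosen from each list so that the product is zero. We use SETH, for randomized algorithms, only through the following known consequence \cite{ipz,williams,survey}.

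\emph{For every $h\ge2$ and $\delta>0$ there is a constant $c$ such that $h$-OV with $D\le c\log n$ has no $\bO(n^{h-\delta})$-time randomized algorithm.}

Two further hypotheses appear only in Theorem \ref{thm:all}. The \emph{combinatorial clique hypothesis} says that, for every $h\ge3$ and $\delta>0$, no combinatorial algorithm detects an $h$-clique in an $n$-vertex graph in time $\bO(n^{h-\delta})$; see \cite{jinxu}. As usual, ``combinatorial'' is an informal term that excludes fast matrix multiplication. The \emph{online matrix-vector (OMv) hypothesis} \cite{omv} says that the Boolean products of an $n\times n$ matrix with $n$ vectors, presented one at a time, cannot be computed in total time $\bO(n^{3-\delta})$ for any $\delta>0$. It is shown in \cite{omv} that allowing polynomial preprocessing of the matrix gives an equivalent hypothesis.

\section{Computational Complexity of Dynamic Admission Control}\label{lower}

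We first observe that valuations can enforce any scanning order. Give the users distinct positions $\pi_i\in[N]$ and marks $\mu_i\in\{0,1\}$. For an integer $Z>N$, set
\begin{equation}
v_i=Z\left\lceil 2B(2N-\pi_i)\Phi_i\right\rceil+\mu_i.\label{eq:val}
\end{equation}
Since $B\Phi_i\ge1$, we have
\begin{equation}
2N-\pi_i\le\frac{\gamma_i}{2BZ}<2N-\pi_i+1.\label{eq:rank}
\end{equation}
Hence the users are scanned in order of position, and $W\bmod Z$ is the number of marked users admitted. In the constructions we therefore specify only the order and the marks. We may assume throughout that $\varepsilon$ is small.

\subsection{The Single-Subchannel Case}

We begin with homogeneous capacities and subchannel demands, the special case singled out in \cite{chen}.

\begin{thm}\label{thm:one}
Assume SETH and let $\varepsilon>0$. No algorithm supports updates and status queries in time $N^{1-\varepsilon}$, even if all $M_k=1$, all $q_i=1$, and $S\le\log^2N$.
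\end{thm}

\begin{proof}
Take an $h$-OV instance with $D=\bO(\log n)$ whose first list is $x_1,\dots,x_n$. Let $y$ range over the $n^{h-1}$ products from the other lists. Create base-stations $1,\dots,n$. A user not assigned to one of these is alone at a base-station of its own. Put $f_\ell=(n+1)^{D+1-\ell}$ and $B=1+n\sum_{\ell=1}^Df_\ell$.

The scan begins with blocks $\ell=1,\dots,D$. Block $\ell$ contains, in order:
\begin{itemize}
\item a switch user of VM size $nf_\ell$, present exactly when $y[\ell]=0$;
\item a user of size $f_\ell$ at each base-station $k$ with $x_k[\ell]=1$;
\item $n$ filler users of size $f_\ell$.
\end{itemize}
Then comes a probe user of size $1$ at each base-station $k\in[n]$, and last a sentinel user of size $1$.

By induction, the free capacity before block $\ell$ is $nf_\ell+(f_\ell-n)$, and the block consumes exactly $nf_\ell$. If the switch is present, it takes this whole amount. Otherwise, every still-free base-station $k$ with $x_k[\ell]=1$ becomes occupied, and the fillers take the rest. After the blocks, one unit of capacity is left, and base-station $k$ is free exactly when $x_k\circ y=0$. Thus the sentinel is rejected exactly when such a $k$ exists.

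Here $N=\bO(nD)$ and $S=2D+1$, and the numbers have $\bO(\log^2n)$ bits. Changing $y$ takes at most $D$ updates. If $h$ is large enough to absorb the preprocessing, the supposed algorithm solves $h$-OV in time $\tO(n^{h-\varepsilon})$, contradicting SETH.
\end{proof}

\subsection{Testing Orthogonality Inside a Base-Station}

The proof above spends two VM types on every coordinate. To reach the exact exponent with a constant number of types, we use the types differently. Each type that sells out selects one vector from a list of $n$, simultaneously at all base-stations. The selected vectors are subtracted from the number of free subchannels, one digit per coordinate. The greedy scan then reads these digits and tests orthogonality.

Fix integers $d\ge0$, $n\ge2$ and $D,H\ge1$, and vectors $a_{k,s,j}\in\{0,1\}^D$ for $k\in[H]$, $s\in[d]$, $j\in[n]$. A \emph{state} consists of vectors $z_1,\dots,z_H\in\{0,1\}^D$ and indices $j_1,\dots,j_d\in[n]$. We say that $k$ \emph{passes} if
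\[
z_k\circ a_{k,1,j_1}\circ\dots\circ a_{k,d,j_d}=0.
\]

Let $w=n+1$ and $U_\ell=(D+2)w(d+3)^{\ell-1}$ for $\ell\in[D+1]$. Put $P=U_{D+1}$ and $\langle a\rangle=\sum_{\ell=1}^Da[\ell]U_\ell$, so that $\langle a\rangle<P$. Summing the geometric series gives
\begin{equation}
(d+2)\sum_{\ell'<\ell}U_{\ell'}+(D+1)w=U_\ell-w.\label{eq:digits}
\end{equation}
There are $d+1$ types, and we call type $d+1$ the \emph{unit type}. Below, ``demand'' means subchannel demand.

\emph{Test stations.} Each $k\in[H]$ is a base-station with $(dn+3)P-w$ subchannels and the following users.
\begin{itemize}
\item One unit-type \emph{header} has demand $P+\langle z_k\rangle$.
\item For $s\in[d]$ and $j\in[n]$, \emph{selector} $(k,s,j)$ has type $s$ and demand $P+\langle a_{k,s,j}\rangle-\langle a_{k,s,j-1}\rangle>0$, where $a_{k,s,0}=0$.
\item There are $D+2$ groups of unit-type \emph{testers}. In scanning order, their demands are
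\begin{align*}
&(dn+1)P,\ dnP,\ \dots,\ P;\\
&(d+2)U_\ell,\ \dots,\ 2U_\ell,\ U_\ell+w\quad(\ell=D,\dots,1);\\
&(D+1)w-n,\ Dw,\ (D-1)w,\ \dots,\ w.
\end{align*}
\end{itemize}

\emph{Control stations.} For each $s\in[d]$ there is a base-station with $Hn$ subchannels. It has one unit-type \emph{dial} of demand $Hj_s$, and $Hn$ \emph{fillers} of type $s$ and demand $1$.

\emph{Order.} The headers and dials come first. Then come blocks $s=1,\dots,d$. Block $s$ consists of the fillers of type $s$, followed by the selectors $(k,s,j)$ in increasing order of $j$. Then come the testers. Last comes a \emph{final list} of users, which each application will specify.

\emph{Cloud.} Let $N$ be an upper bound on the total number of users. Put $Z=2N+2$ and $u=d+H(D+3)\le N$. For a parameter $0\le R\le N+1$, set
\[
F_s=Z^{d+1-s},\qquad B=Hn\sum_{s=1}^dF_s+u+R.
\]

Only the headers and dials depend on the state. Changing one $z_k$ or one $j_s$ therefore takes two updates.

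\begin{lem}\label{lem:gadget}
When the scan reaches the final list, the free cloud capacity is $R$. Test station $k$ has $n$ free subchannels if it passes, and none otherwise.
\end{lem}

\begin{proof}
All headers and dials are admitted. Suppose that test station $k$ also admits exactly the selectors $(k,s,j)$ with $j\le j_s$, for all $s$. Their demands telescope. By (\ref{eq:digits}) with $\ell=D+1$, the station is left with
\begin{equation}
bP+\sum_{\ell=1}^De_\ell U_\ell+(D+1)w\label{eq:left}
\end{equation}
free subchannels, where
\begin{align*}
b&=dn+1-\textstyle\sum_sj_s\in[dn+1],\\
e_\ell&=d+2-z_k[\ell]-\textstyle\sum_sa_{k,s,j_s}[\ell]\in[d+2].
\end{align*}
As (\ref{eq:left}) is positive, all these selectors fit at their base-station.

We next check that they are exactly the admitted selectors. Suppose that each block before $s$ has admitted $Hn$ users as described. At the start of block $s$, the free cloud capacity is $HnF_s$ plus a nonnegative remainder. Since $Hn<Z$ and $u+R<Z$, the remainder is at most $(Z-1)\sum_{s'=s+1}^{d+1}F_{s'}=F_s-1$. So the cloud has room for exactly $Hn$ users of type $s$. The dial lets in $H(n-j_s)$ fillers. The remaining $Hj_s$ places go to the selectors with $j\le j_s$, as claimed.

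After the blocks, the free cloud capacity is $H(D+2)+R$. It remains to show that the subchannel constraints let in exactly one tester from each group and leave the stated amounts. The cloud then has room for all these testers and ends with $R$ free units.

By (\ref{eq:digits}), the quantity (\ref{eq:left}) lies in $[bP,(b+1)P)$. Thus the first group admits only the tester of demand $bP$.

Call coordinate $\ell$ \emph{bad} if $e_\ell=1$, that is, if all $d+1$ vectors have a one there. We claim that, before the group for coordinate $\ell$, the station has $e_\ell U_\ell+\rho$ free subchannels, where
\[
\rho=\sum_{\ell'<\ell}e_{\ell'}U_{\ell'}+(D+1-\beta)w
\]
and $\beta$ counts the bad coordinates greater than $\ell$. This holds for $\ell=D$, and (\ref{eq:digits}) gives $w\le\rho<U_\ell$. If $e_\ell\ge2$, the first tester that fits has demand $e_\ell U_\ell$. It leaves $\rho$, so no other tester of the group fits. If $e_\ell=1$, only the tester of demand $U_\ell+w$ fits, and it leaves $\rho-w$. This proves the claim by induction.

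Before the last group, the station thus has $(D+1-\beta)w$ free subchannels, where $\beta\le D$ now counts all bad coordinates. The station passes exactly when $\beta=0$. In that case the first tester is admitted and leaves $n<w$ subchannels. Otherwise the first tester, whose demand is $Dw+1$, does not fit. The tester of demand $(D+1-\beta)w$ is then admitted and leaves none.
\end{proof}

\subsection{The Main Lower Bound}

\begin{thm}\label{thm:main}
Assume SETH, and fix $d\ge1$ and $\varepsilon>0$. No algorithm running in time $N^{d/(d+1)-\varepsilon}$ supports updates together with any one of the following:
\begin{enumerate}
\item[(a)] welfare queries, when there are $d+1$ types and at most $d$ of them ever sell out;
\item[(b)] status queries for one fixed user, when there are $d+1$ types;
\item[(c)] queries for an estimate in $[W,N^{1/(d+2)}W]$, when there are $d+2$ types.
\end{enumerate}
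\end{thm}

\begin{proof}
Suppose that such an algorithm has preprocessing time $\tO(N^p)$ with $p\ge1$. Let $r=\lceil p(d+1)\rceil$ and $h=2d+r$. Take an $h$-OV instance with $D=\bO(\log n)$, and divide its lists into three groups.
\begin{itemize}
\item The first $d$ lists supply the selectors: $a_{k,s,j}$ is vector $j$ of list $s$, for every $k$.
\item The next $d$ lists have $H=n^d$ products, $x_1,\dots,x_H$.
\item The last $r$ lists have $n^r$ products $y$.
\end{itemize}
The final list contains one marked unit-type \emph{probe} of demand $1$ at each test station. Then $N=\Theta(n^{d+1})$, and all numbers have $\bO(\log N)$ bits.

We run one round for each $y$. In the round, we set $z_k=x_k\circ y$ for all $k$, and then turn the dials through all $n^d$ tuples $(j_1,\dots,j_d)$. The $h$-OV instance has a solution exactly when some station passes in one of these states. In each of the three settings, one query detects this.

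(a) Take $R=N+1$. By Lemma \ref{lem:gadget}, the admitted probes are those at passing stations, so $W\bmod Z$ counts these stations. We also verify that the unit type never sells out, even in the middle of a change of state. If $m\le N$ unit-type users are admitted, the free capacity is congruent modulo $Z$ to $u+R-m\in[1,Z-1]$. It is therefore at least $1$.

(b) Take $R=1$, and append a unit-type sentinel of demand $1$, alone at a new base-station. The sentinel is rejected exactly when some station passes.

(c) Take $R=1$, and let $N_0$ be the number of users. Multiply $B$ and all VM sizes by $N_0$. Append $N_0$ users of a new type of size $1$, each with demand $1$ and alone at a base-station with one subchannel. Set $N=2N_0$ and recompute the valuations by (\ref{eq:val}).

If some station passes, a probe takes the remaining capacity and no new user is admitted. The admitted users then have total occupancy at most $H+d+1$, since each resource in use contributes at most $1$. If no station passes, all new users are admitted, and the total occupancy is at least $N_0$. By (\ref{eq:rank}), all $\gamma_i$ lie in one fixed interval whose endpoints have ratio $2$. The two cases thus give welfares separated by a factor $N_0/(2(H+d+1))=\Omega(N^{1/(d+1)})$, and the estimate distinguishes them.

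A round uses $\bO(n^d)$ operations, each of amortized cost $\tO(n^{d-\varepsilon})$. The total time is $\tO(n^r+n^{r+2d-\varepsilon})=\bO(n^{h-\varepsilon/2})$, contradicting SETH.
\end{proof}

The bound does not depend on mixing arrivals with departures, or on the future being unknown.

\begin{cor}
Assume SETH and the setting of Theorem \ref{thm:main}(a). Given a list of $N$ arrivals into an empty system, the welfares after all the arrivals cannot be computed in total time $\tO(N^{1+d/(d+1)-\varepsilon})$. The same holds for a list of $N$ departures.
\end{cor}

\begin{proof}
Use the preceding proof with $r=1$. At each base-station $k$, add $M_k$ both to the capacity and to the demand of every header or dial. To replace a header or dial, let the new one arrive and rank it ahead of the old ones, which stay. The newest one is admitted and leaves the same number of free subchannels as before. This number is less than the old $M_k$, so the older ones are rejected and Lemma \ref{lem:gadget} still applies.

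In total $N=\Theta(n^{d+1})$ users arrive. The stated time is then $\tO(n^{2d+1-\varepsilon})$, which is too small for $(2d+1)$-OV. For departures, reverse the list.
\end{proof}

\subsection{When Every Type May Sell Out}

With $S$ types, Theorem \ref{thm:main} uses only $S-1$ of them for selection. Under different hypotheses, the last type can make a selection too.

\begin{thm}\label{thm:all}
Fix $S\ge1$ and $\varepsilon>0$. Under the combinatorial clique hypothesis, no combinatorial algorithm for $S$ types supports updates and either status or welfare queries in time $N^{S/(S+1)-\varepsilon}$. For $S=1$, the same holds for all algorithms under the OMv hypothesis.
\end{thm}

\begin{proof}
We detect a $(2S+r)$-clique in a simple graph on $[n]$, where $r$ is large enough to absorb the preprocessing. Apply the construction with $d=S-1$ and $D=S$, and with $H=n^S$ test stations indexed by tuples $x\in[n]^S$. Write $j\sim x$ if $j$ is adjacent to every vertex of $x$.

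Let $a_{x,s,j}$ be all ones, except that coordinate $s$ is zero when $j\sim x$. There is a round for each $y\in[n]^r$. In this round $z_x$ is all ones, except that coordinate $S$ is zero when $x$ and $y$ together form an $(S+r)$-clique. So $x$ passes exactly when it forms such a clique with $y$ and $j_s\sim x$ for all $s<S$.

Put $Q=Hn+n$ and $R=Q+1$. The final list contains only unit-type users. It starts at a new base-station with $Q+1$ subchannels, holding a dial of demand $f+1$ followed by $Q$ fillers of demand $1$. Here $0\le f\le Q$, and these users leave exactly $f$ units of cloud capacity. The list continues, for $j=1,\dots,n$, with a probe at every test station $x$ with $j\sim x$, followed by marked sentinel $j$ at a base-station of its own. Probes and sentinels have demand $1$.

Let $c_j$ count the probes of index at most $j$ at passing stations, with $c_0=0$. By Lemma \ref{lem:gadget}, a passing station has room for all its probes, and any other test station has room for none. Hence sentinel $j$ is admitted exactly when $f\ge c_j+j$. The admitted sentinels form a prefix, so their status can also be read from $W\bmod Z$. Binary search on $f$ therefore finds $c_j$ in $\bO(\log n)$ operations.

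For each tuple $(j_1,\dots,j_S)$ that forms an $(S+r)$-clique with $y$, set the first $S-1$ dials and test whether $c_{j_S}>c_{j_S-1}$. This holds exactly when some $x$ completes a $(2S+r)$-clique. We have $N=\Theta(n^{S+1})$ and $\tO(n^{r+S})$ operations. The total time is $\tO(n^{r+2S-\varepsilon})$, a contradiction.

For OMv, take $S=1$ and $H=n$. Place a probe of index $j$ at station $x$ when entry $(j,x)$ of the matrix is one. When vector $y$ is presented, set $z_x=1-y[x]$. Entry $j$ of the product is one exactly when $c_j>c_{j-1}$. All $n$ products take $\tO(n^2)$ operations with $N=\Theta(n^2)$, and hence time $\tO(n^{3-2\varepsilon})$ after preprocessing.
\end{proof}

\section{Dynamic Admission Control Algorithm}\label{upper}

We now match the lower bounds. The main observation is that the cloud affects the base-stations only through the moments at which the types sell out. We tabulate how the small base-stations respond to these moments, and simulate the large ones on demand.

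\subsection{Cutoff Representation}

Fix $1\le d\le S$. Give user $i$ the \emph{key} $\kappa_i=(-\gamma_i,\text{identifier})$, so that the scan is in increasing order of key. The \emph{class} of $i$ is $\min\{s_i,d+1\}$.

We maintain the \emph{relaxed scan}, in which users of class $d+1$ consume cloud capacity but are never rejected for lack of it. If $d=S$, this is the true scan. If $d<S$ and either scan ends with free capacity at least $F_{d+1}$, then the omitted tests all succeed and the scans coincide. Thus the relaxed scan tells us whether at most $d$ types sell out, and in that case it equals the true scan.

Let $t=(t_1,\dots,t_{d+1})$ be a vector of \emph{cutoffs}, each a key or $\pm\infty$. A user of class $s$ is \emph{eligible} if its key is at most $t_s$. Let $A_k(t)$ be the set obtained by scanning the eligible users of base-station $k$ and checking only its subchannel constraint. Let $\sigma_k(t)$ list the cardinality, total VM size and total valuation of this set. Put $A(t)=\bigcup_kA_k(t)$ and $\sigma(t)=\sum_k\sigma_k(t)$.

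For $s\le d$, let $t_s^*$ be the key of the user whose admission in the relaxed scan first brings the free capacity below $F_s$. Take $t_s^*=-\infty$ if $B<F_s$, and $t_s^*=+\infty$ if the free capacity never falls below $F_s$. Put $t_0^*=-\infty$ and $t_{d+1}^*=+\infty$. These values are nondecreasing in $s$. Write $t^*=(t_1^*,\dots,t_{d+1}^*)$, and call a cutoff vector \emph{simple} if $t_{d+1}\in\{t_d,+\infty\}$.

\begin{lem}\label{lem:cut}
The relaxed scan admits exactly $A(t^*)$. The vector $t^*$ can be found with $\bO(d\log N)$ evaluations of $\sigma$ at simple vectors.
\end{lem}

\begin{proof}
A user passes the cloud test of the relaxed scan exactly when it is eligible under $t^*$. The first claim follows by induction along the scan.

Suppose that $t_1^*,\dots,t_{s-1}^*$ are known, with $s\le d$. For $\tau\ge t_{s-1}^*$, consider the simple vector
\[
t(\tau)=(t_1^*,\dots,t_{s-1}^*,\tau,\dots,\tau).
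\]
The set $A(t(\tau))$ consists of the users in $A(t(+\infty))$ with keys at most $\tau$. Its total VM size $L(\tau)$ is therefore nondecreasing. For $\tau\le t_s^*$, this set also consists of the users in $A(t^*)$ with keys at most $\tau$. Hence $t_s^*$ is the least $\tau\ge t_{s-1}^*$ with $L(\tau)>B-F_s$, or $+\infty$ if there is none. Binary search over $-\infty$ and the present keys finds it.
\end{proof}

\subsection{Simulating One Base-Station}

The next lemma adapts a folklore halving argument for greedy knapsack filling.

\begin{lem}\label{lem:station}
A base-station can be maintained in time $\tO(1)$ per update so that $\sigma_k(t)$ can be evaluated in time $\tO(1)$ for any $t$.
\end{lem}

\begin{proof}
Store its users by key in a balanced search tree. For each set $E$ of classes and each integer $0\le\lambda\le\log_2M_k$, call a user with class in $E$ \emph{small} if $q_i<2^\lambda$, and \emph{large} otherwise. For every pair $(E,\lambda)$, a node stores two things about its subtree:
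\begin{itemize}
\item the number, total demand, total VM size and total valuation of the small users;
\item the minimum, over large users $i$, of $q_i$ plus the demand of the small users preceding $i$.
\end{itemize}
These data can be computed from those of the children, so an update takes time $\tO(1)$.

The cutoffs divide the keys into at most $d+2$ intervals, on each of which the set $E$ of eligible classes is constant. Suppose that the scan is in such an interval with $\rho$ free subchannels, where $2^\lambda\le\rho<2^{\lambda+1}$. For a later user $i$, let $p_i$ be the demand of the unscanned small users preceding $i$. Using the tree, find the first user $i$ in the rest of the interval that is either small with $p_i+q_i>\rho-2^\lambda$, or large with $p_i+q_i\le\rho$. This takes $\bO(\log N)$ node visits.

Until $i$ is reached, at least $2^\lambda$ subchannels stay free, every small user is admitted, and every large user is rejected. User $i$ is admitted and leaves fewer than $2^\lambda$ free subchannels. If there is no such $i$, exactly the small users in the rest of the interval are admitted. In both cases the tree gives the contribution to $\sigma_k(t)$. Each step decreases $\lambda$, exhausts the subchannels, or finishes an interval. So $\bO(d+\log M_k)$ steps suffice.
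\end{proof}

\subsection{Performance Analysis}

\begin{thm}\label{thm:alg}
Fix $d\ge1$, and suppose that at most $d$ types ever sell out. A deterministic combinatorial algorithm supports updates, welfare queries and status queries in time
\[
\tO\left(\min\left\{N^{d/(d+1)},\ K,\ (SA_{\max})^d\right\}\right).
\]
\end{thm}

\begin{proof}
We may assume $d\le S$. Keep all present keys in a balanced search tree, and keep the structure of Lemma \ref{lem:station} for every base-station. Call a base-station \emph{light} if it has at most $g=\lceil N^{1/(d+1)}\rceil$ users, and \emph{heavy} otherwise.

Consider a light base-station $k$ and one of the two modes $t_{d+1}=t_d$ and $t_{d+1}=+\infty$. As a function of $(t_1,\dots,t_d)$, the value $\sigma_k(t)$ is unchanged if each coordinate is rounded down to a key of this base-station or to $-\infty$. It is thus given by a table with at most $(g+1)^d$ entries, which Lemma \ref{lem:station} computes in time $\tO(g^d)$.

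Take successive differences of the table along each axis, treating entries outside it as zero. This gives at most $(g+1)^d$ weighted points such that $\sigma_k(t)$ is the total weight of the points coordinatewise at most $(t_1,\dots,t_d)$. For each mode, store the points of all light base-stations in one dynamic $d$-dimensional range tree. Such a tree supports insertions, deletions and orthogonal range sums in polylogarithmic time \cite{wl}.

To evaluate $\sigma$ at a simple vector, make one range query and apply Lemma \ref{lem:station} to each of the at most $N/g$ heavy base-stations. An update at base-station $k$ is processed as follows.
\begin{enumerate}
\item Remove the points of $k$, if there are any.
\item Update the search trees.
\item If $k$ is now light, compute and insert its new points.
\item Compute $t^*$ and $\sigma(t^*)$ by Lemma \ref{lem:cut}.
\end{enumerate}
This takes time $\tO(g^d+N/g)=\tO(N^{d/(d+1)})$. The welfare is a component of $\sigma(t^*)$. For the status of $i$, cap all cutoffs of $t^*$ first at $\kappa_i$ and then at the preceding key (or $-\infty$), and compare the two values of $\sigma_{k(i)}$.

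Treating every base-station as heavy gives the bound $\tO(K)$. For the last bound, consider the users of base-station $k$ with a given demand $q$ and a given type. For every $t$, the admitted ones form a prefix of length at most $M_k/q$. The others are never admitted and do not affect $\sigma_k$. So the table needs only $\sum_{q\le M_k}SM_k/q=\tO(SA_{\max})$ keys per axis, which we obtain by keeping a sorted list for each demand and type. We can then treat every base-station as light.
\end{proof}

By Theorems \ref{thm:main}(a) and \ref{thm:alg}, the optimal exponent for maintaining the welfare when at most $d$ types sell out is exactly $d/(d+1)$ under SETH.

\section{Dynamic Pricing}\label{pricing}

\begin{thm}
The algorithm of Theorem \ref{thm:alg} also supports price queries within the same $\tO$ time bound.
\end{thm}

\begin{proof}
Let $i$ be admitted. The scans with and without $i$ make the same decisions on the other users up to their first disagreement. Until then, the scan without $i$ has at least as much of every resource free. The first disagreement, if there is one, is therefore at the critical user $j^*$.

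Move $i$ to the position directly behind a later user $j$. If $j$ precedes $j^*$, or if $j^*$ does not exist, then $i$ still fits and the admitted set is unchanged. In particular, at most $d$ types sell out. Otherwise $j^*$ is admitted before $i$ is reached, along with all originally admitted users preceding $j^*$ other than $i$. These users do not fit together with $i$, since $j^*$ was originally rejected. So $i$ is rejected.

It follows that the statement ``at most $d$ types sell out and $i$ is admitted'' is true for all $j$ before $j^*$ and false from $j^*$ on. The data structure only compares keys, so the move can be made with two updates and a temporary key. It maintains the relaxed scan for every population, and hence can test the statement. Binary search finds $j^*$, or shows that it does not exist, in $\bO(\log N)$ operations. We then restore $i$ and return $\gamma_{j^*}\Phi_i$ or zero.
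\end{proof}

\section{Numerical Illustration}\label{example}

We trace one test station with $d=1$ and $n=D=2$. Here $w=3$, $U_1=12$, $U_2=48$ and $P=192$, and the station has $957$ subchannels. Let $z=(1,0)$, and let the selectable vectors be $(1,1)$ and $(0,1)$. The header demands $204$ subchannels, and the selectors demand $252$ and $180$. The tester groups are $(576,384,192)$, $(144,96,51)$, $(36,24,15)$ and $(7,6,3)$.

If type $1$ sells out after the first selector, the number of free subchannels evolves through the four groups as
\[
501\to117\to21\to6\to0.
\]
If it sells out after the second selector, the sequence is
\[
321\to129\to33\to9\to2.
\]
A probe fits only in the second case, in which the selected vector is orthogonal to $z$. In both cases exactly four testers are admitted, so the test itself places the same load on the cloud.

\section{Related Work}\label{related}

The model, the ranking metric and the pricing rule are those of Chen \emph{et al.} \cite{chen}. Greedy allocation with critical payments goes back to Lehmann \emph{et al.} \cite{los}. We know of no earlier polynomial lower bound, or sublinear-time algorithm, for maintaining this rule with many base-stations.

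Related dynamic problems can be much easier. Eberle \emph{et al.} \cite{eberle} maintain near-optimal knapsack solutions in polylogarithmic time. Behnezhad \emph{et al.} \cite{mis} maintain the greedy maximal independent set in polylogarithmic expected time when the order is random, whereas here the order is set by the bids. Bhattacharya \emph{et al.} \cite{bks} give algorithms and conditional lower bounds for dynamic packing-covering programs with general constraint matrices. Our instances have only one constraint linking the base-stations, and our bounds concern the outcome of the greedy rule, not the optimum.

The use of rounds to transfer SETH hardness to dynamic problems, and to absorb polynomial preprocessing, follows Abboud and Vassilevska Williams \cite{av}. The closest work in method is that of Jin and Xu \cite{jinxu}, who derive tight bounds for combinatorial algorithms for dynamic range mode and other problems from clique detection. The division of the clique in Theorem \ref{thm:all} follows their approach. The new ingredient in our lower bounds is Lemma \ref{lem:gadget}. It evaluates a full orthogonality test inside each base-station with one VM type, which is what makes Theorem \ref{thm:main}(a) tight without a restriction to combinatorial algorithms.

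On the algorithmic side, the heavy--light division is a standard tool; see, e.g., \cite{cpr}. Replacing each group of points by orthogonal ranges is familiar from colored range counting \cite{krsv}.

\section{Conclusion}\label{conclusion}

We have determined, under SETH, how far recomputation can be improved for the greedy mobile-edge cloud mechanism. When at most a fixed number $d$ of VM types sell out, the optimal exponent for maintaining its welfare is $d/(d+1)$. The lower bounds are worst-case statements. They need either many subchannels or many types, since Theorem \ref{thm:alg} gives polylogarithmic time when both are bounded.

Two questions remain open. The first is the exponent for unrestricted algorithms when all $S\ge2$ types may sell out, which lies between $1-1/S$ and $1-1/(S+1)$ under SETH. The second is the exponent for a fixed number of types when every user demands one subchannel but base-stations have many.

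\end{document}
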